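# EXACT CONTINUOUS MAX-FLOW LABELING IS NP-HARD FOR THREE LABELS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation labeling with linearly ordered labels has an exact convex relaxation over a continuous image domain, and its dual is a continuous max-flow problem. We show that this model does not inherit the polynomial time solvability of Ishikawa's graph construction, unless P = NP. Take three labels, a square domain, the Euclidean total variation with weight one, and a bounded data term which is constant on each pixel, with rational values written in binary. It is NP-hard to distinguish the case where every minimizer has label 3 on 99% of the image from the case where every minimizer has label 2 on 99% of it. It is also NP-hard to compute the optimal value to an accuracy $\varepsilon$ written in binary. Under the Strong Exponential Time Hypothesis, time $\varepsilon^{-c}$ times a polynomial in the input length is insufficient for every $c<1/4$. For the same input and the anisotropic total variation, one graph cut is exact. The hard instances use data with polynomially many digits and have exponentially small energy gaps. The obstruction concerns high precision only, since time polynomial in the input length and $1/\varepsilon$ suffices to approximate the value.

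**Key words.** multilabeling, continuous max-flow / min-cut, total variation, computational complexity

**AMS subject classifications.** 68Q17, 68U10, 49Q20

## 1. Introduction

A labeling model in image processing usually balances a data term against the length of the region boundaries. If the labels are linearly ordered and a boundary is charged in proportion to the jump across it, a global minimizer on a discrete grid can be found for any data term by Ishikawa's graph cut [10]. The grid, however, measures length with a directional bias.

The spatially continuous theory removes this bias. Strang [21] formulated max-flow and min-cut problems over a continuous domain, and Chan, Esedoḡlu and Nikolova [6] gave an exact convex relaxation for two labels. Pock et al. [18] extended exactness to ordered labels. Bae, Yuan, Tai and Boykov [2] then built a continuous counterpart of Ishikawa's graph, showed that its maximal flow equals the minimal energy, and reported fast convergence of their algorithms, particularly at high precision. We ask whether any algorithm can solve this model in the sense in which a graph cut solves the discrete one, at a cost polynomial in the size of the input and the number of correct digits.

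**1.1. Labeling with Three Ordered Labels.** Let $\Omega=(0,N)^2$, and call the unit squares with integer corners *pixels*. We study

$$
\min_{u\in BV(\Omega;\{1,2,3\})} E(u),\qquad E(u)=\int_\Omega \rho(u,\cdot)+\int_\Omega|\nabla u| , \tag{1.1}
$$

which is problem (1.3) of [2] with three labels and constant weight. An *instance* lists three rational numbers $\rho(1,\cdot),\rho(2,\cdot),\rho(3,\cdot)\in[-5,5]$ for each pixel, in binary. The labeling $u$ is not required to be constant on pixels. Minimizers exist by compactness in $BV$.

The Strong Exponential Time Hypothesis (SETH) [9] states that there is no $c'<1$ such that, for every $K$, satisfiability of formulas with $k$ variables and clauses of width at most $K$ can be decided in time $O(2^{c'k})$.

**THEOREM 1.1.** *For instances of (1.1) as above, the following hold.*

*(a) It is NP-hard to distinguish instances in which every minimizer equals 3 on at least 99% of $\Omega$ from instances in which every minimizer equals 2 on at least 99% of $\Omega$.*

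*(b) Given an instance and a rational $\varepsilon\in(0,1)$ in binary, it is NP-hard to compute $\min E$ with additive error $\varepsilon$.*

*(c) Under SETH, there is no $c<1/4$ for which the task in (b) can be done in time $L^{O(1)}\varepsilon^{-c}$, where $L$ is the input length.*

**1.2. Earlier Hardness Results.** The Potts model is NP-hard [3], and general planar energies with three labels are hard even to approximate [14]. These results use interactions outside Ishikawa's class. The energy (1.1) is submodular and its relaxation has no gap. We know of no earlier hardness result for it.

The closest result in spirit is due to Canny and Reif [5]: shortest paths among polyhedral obstacles in three dimensions are NP-hard at high precision, although shortest paths in graphs are easy. In the plane, the comparable results are positive. Mitchell [15] computes continuous maximal flows in polygonal domains, and Mitchell and Papadimitriou [16] solve the weighted region problem with a cost logarithmic in $1/\varepsilon$.

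Our reduction passes through a quadratic program. Quadratic programs with one negative eigenvalue are NP-hard under general linear constraints [17], and so are integer programs with monotone constraints in two variables [12]. We need real variables, difference constraints and a planar constraint graph, so we prove the required statement directly. The related problem of submodular quadratic minimization over a box is studied in [4].

**1.3. Motivations and Contributions.** A Euclidean boundary resists changes of shape, but with suitable data it can slide at no cost. Its position then stores a real number. The regions with labels 1 and 3 cannot overlap, so their contacts impose inequalities between these numbers. We turn this observation into a reduction in three steps.

- Section 3 encodes satisfiability in a separable quadratic objective with difference constraints on a hexagonal lattice.
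- Section 4 constructs sliding regions from pixel data. An explicit flow shows that every competitor of nearly the same energy is close to one of them.
- Section 5 places one such region at each lattice vertex and adds the objective as a small perturbation of the data.

## 2. Related Works

We first recall the model of [2], and then two standard upper bounds which delimit Theorem 1.1.

**2.1. Continuous Max-Flow and Min-Cut.** Let $\lambda_i$ be the indicator of $\{u>i\}$, and put $\lambda_0=1$, $\lambda_3=0$. The relaxed problem is

$$
\min_{1\ge\lambda_1\ge\lambda_2\ge0}\ \sum_{i=1}^3\int_\Omega(\lambda_{i-1}-\lambda_i)\rho(i,\cdot)+\sum_{i=1}^2\int_\Omega|\nabla\lambda_i| . \tag{2.1}
$$

Its dual maximizes $\int_\Omega p_1$ subject to $p_i\le\rho(i,\cdot)$, $|q_i|\le1$ and $\operatorname{div}q_i=p_i-p_{i+1}$, with no flux through $\partial\Omega$. Both problems have the value $\min E$ [2, Propositions 3.1 and 3.2]. Parts (b) and (c) of Theorem 1.1 are therefore also statements about the maximal flow value.

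We work with the disjoint sets $A=\{u=3\}$ and $B=\{u=1\}$. If $\rho(2,\cdot)=0$, the coarea formula gives

$$
E(u)=\operatorname{Per}(A;\Omega)+\int_A\rho(3,\cdot)+\operatorname{Per}(B;\Omega)+\int_B\rho(1,\cdot). \tag{2.2}
$$

For a set $X$ of finite perimeter, $\partial^*X$ is its reduced boundary, $\nu=(\nu_1,\nu_2)$ its outer normal and $|X|$ its area. Integrals over $\partial^*X$ are taken with respect to length. We use the Gauss–Green formula, slicing and the Poincaré inequality in $BV$ as in [1]. The letter $C$ denotes absolute constants, and $t_\pm=\max(\pm t,0)$.

**2.2. Two Upper Bounds.** Suppose $|\nabla u|$ is replaced by $|\partial_xu|+|\partial_yu|$. Then the problem has a minimizer which is constant on pixels, by the averaging principle known from anisotropic denoising [11, 13]. Indeed, replacing each $\lambda_i$ by its pixel averages preserves the constraints and the data term. The difference between two horizontally adjacent averages is the integral of $\partial_x\lambda_i$ against a hat function, and these hat functions sum to at most one. The same holds vertically, so the regularizer does not increase. Thresholding gives a pixel labeling, and one minimum cut [10] solves the problem exactly in polynomial time.

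For the Euclidean problem, accuracy $\varepsilon$ in the value can be reached in time polynomial in $L$ and $1/\varepsilon$. Extend the layer functions of a minimizer by even reflection and mollify them at scale $h$. Their total variation does not increase, the data term changes by $O(N^2h)$, and their second derivatives become $O(h^{-2})$. Piecewise linear interpolation on a mesh of size $h^3$ preserves the constraints and costs another $O(N^2h)$. Restricting (2.1) to this mesh gives a second-order cone program of size polynomial in $L$ and $1/h$.

## 3. Planar Networks of Difference Constraints

A *network* consists of real variables, constraints $s-s'\le\eta$, and an objective which is a sum of polynomials of degree at most two in single variables. All coefficients are rational. We call $\eta$ an *offset*. The graph of the network has a vertex for each variable and an edge for each constraint.

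**3.1. A Periodic Function by Folding.** For an integer $P\ge2$, let $\Phi_P$ be the piecewise linear interpolant of $d^2$ at the integers not divisible by $P$. It is convex and even. The function

$$
g_P(d)=\Phi_P(d)-d^2
$$

is nonnegative and $P$-periodic, and it vanishes at those integers. On $[-1,1]$ it equals $1-d^2$. Hence

$$
g_P(d)\ge 3/4\quad\text{if } \operatorname{dist}(d,P\mathbb Z)\le1/2. \tag{3.1}
$$

A small planar network can produce exponentially many periods of $g_P$. The nested bridges below resemble the flow networks of Zadeh [24] and Disser and Skutella [8]. Building an interpolant of the square by repeated folding is familiar from Yarotsky [23].

**PROPOSITION 3.1.** *Let $R=2^jP$ with $j\ge0$. There is a planar network with $O(P+j)$ variables, an affine objective and two terminals $a,b$ on its outer face, with the following properties.*

*For fixed $a,b$, the minimum over the other variables is $\Psi(a-b)$, where $\Psi$ is finite and convex and equals $\Phi_P$ on $[-R,R]$. If $|a-b|\le R$, it is attained with all variables within distance $R$ of the interval between $a$ and $b$. The offsets lie in $[-R,R]$, and the coefficients of the variables are $O(R)$.*

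*Proof.* On $[-P,P]$, the function $\Phi_P$ is an affine function of slope $-2P$ plus $O(P)$ terms $c_t(d-t)_+$, with $|t|<P$ and $0<c_t\le4$. Represent each term by a new variable $z$, using

$$
(a-b-t)_+=\min\{z-b:\ b\le z,\ a-t\le z\}.
$$

The graph consists of parallel paths from $a$ to $b$. This settles $j=0$.

Given the network for $R$, with terminals $a',b'$, add new terminals $a,b$ and the constraints

$$
a-a'\le R,\qquad b-a'\le R,\qquad b'\le a,\qquad b'\le b .
$$

Add $2R(a'-b')+R^2$ to the objective. The old network can be drawn inside the cycle $a,a',b,b'$, so the new one is planar with $a,b$ on its outer face.

Put $d=a-b$. The feasible values of $d'=a'-b'$ are exactly those with $d'\ge|d|-R$, and their cost is

$$
\Psi(d')+2Rd'+R^2 .
$$

This is convex in $d'$. By periodicity of $g_P$, it equals $\Phi_P(d'+R)$ on $[-R,R]$. It is therefore nondecreasing there, and by convexity on all of $[-R,\infty)$.

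The minimum is thus attained at $a'=\max(a,b)-R$ and $b'=\min(a,b)$. Its value is a convex function of $d$ and equals $\Phi_P(|d|)=\Phi_P(d)$ for $|d|\le2R$. Both $a'$ and $b'$ are within $R$ of the interval between $a$ and $b$. For $|d|\le 2R$ we have $|d'|\le R$, so the other variables are within $2R$ of it. ∎

**3.2. Encoding Satisfiability.** Fix $K\ge3$. From now on, $\mathcal F$ is a formula in conjunctive normal form with $k\ge2$ variables and distinct clauses of width at most $K$. Polynomial bounds and $o(k)$ terms may depend on $K$. We use the Chinese remainder encoding of Stockmeyer and Meyer [20].

**PROPOSITION 3.2.** *From $\mathcal F$ one can construct in polynomial time a planar network with objective $J_0$ and a distinguished variable $a$. Its offsets lie in $[-1,1]$, its coefficients have absolute value at most $4^{k+o(k)}$, and:*

*(i) $J_0\ge0$ on the feasible set, and $J_0=0$ at some feasible point with all coordinates in $[-1,1]$;*

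*(ii) if $\mathcal F$ is satisfiable, this point can be chosen with $a\ge0$;*

*(iii) if $\mathcal F$ is unsatisfiable, then $J_0\ge1/2$ at every feasible point with $a\ge0$.*

*Proof.* Let $\xi_1,\dots,\xi_k$ be the Boolean variables. Introduce $\xi_0$, add the literal $\neg\xi_0$ to every clause, and add the clauses $\xi_0\vee\neg\xi_i$. The all-false assignment satisfies the new formula. Another assignment does so if and only if $\mathcal F$ is satisfiable.

Split the variables into $\lceil(k+1)/r\rceil$ blocks of size at most $r=\lceil\log_2k\rceil$. Give the blocks distinct primes between $2^r$ and $O(k\log k)$. Their product satisfies $\Pi\le2^{k+o(k)}$. An integer $d$ encodes an assignment through the binary digits of its residues modulo these primes.

For each prime, forbid the residues too large to encode an assignment of its block. For each clause, take the product of the primes of its blocks, and forbid the residues modulo this product which falsify the clause. We obtain $M\ge1$ forbidden classes $\phi_i+P_i\mathbb Z$, where $0\le\phi_i<P_i\le\Pi$ and both $M$ and the $P_i$ are polynomially bounded. The integer $0$ avoids all of them. Some integer in $[1,\Pi-1]$ avoids all of them if and only if $\mathcal F$ is satisfiable.

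For each $i$, take the network of Proposition 3.1 with $P=P_i$ and $\Pi\le R<2\Pi$. Substitute $a-\phi_i$ for its first terminal, and add $2\phi_i(a-b)-\phi_i^2$ to its objective. Join these networks in parallel at $a,b$, and impose

$$
0\le d:=a-b\le\Pi-1.
$$

The result is planar, and the $i$-th part has minimal cost $d^2+g_{P_i}(d-\phi_i)$. Finally add

$$
M\Big((b+2)^2-\tfrac12(a+2)^2\Big)=\tfrac M2(a+2-2d)^2-Md^2 .
$$

After minimization over all variables except $a,b$, the objective is

$$
\sum_{i=1}^M g_{P_i}(d-\phi_i)+\tfrac M2(a+2-2d)^2. \tag{3.2}
$$

This is nonnegative. It vanishes when $d$ is an integer outside the forbidden classes and $a=2d-2$. The choice $d=0$ gives the point for (i), and a choice $d\ge1$ gives the point for (ii).

Suppose $\mathcal F$ is unsatisfiable and $a\ge0$. If $d\ge1/2$, the sum in (3.2) is at least $3/4$ by (3.1). If $d<1/2$, the last term is at least $1/2$. This proves (iii).

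By Proposition 3.1, all offsets and all coordinates of the points just used lie in $[-4\Pi,4\Pi]$. Measure the variables in units of $4\Pi$, keeping the values of the objective unchanged. Its coefficients are then at most $k^{O(1)}\Pi^2$ in absolute value. ∎

**3.3. Transfer to a Wall.** The *wall* of size $m\ge2$ has vertex set $V=\{0,\dots,m-1\}^2$. A vertex $(i,j)$ is even or odd according to the parity of $i+j$. Each even vertex $(i,j)$ is joined to those of $(i-1,j)$, $(i,j+1)$, $(i+1,j)$ which belong to $V$. This is a piece of the hexagonal lattice.

We always write an edge as $(v,w)$ with $v$ even and $w$ odd. Given offsets $\eta_{vw}$, put

$$
\theta(s)=\sum_{(v,w)}(s_v-s_w-\eta_{vw})_+ .
$$

Let $w_0=(1,0)$, an odd vertex in the bottom row.

**PROPOSITION 3.3.** *From $\mathcal F$ one can construct in polynomial time a wall, rational offsets $\eta_{vw}\in[-1,2]$, a separable rational quadratic $J$ and a positive integer $\Lambda\le4^{k+o(k)}$ bounding the absolute values of its nonconstant coefficients, such that:*

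*(i) $J(s)\ge-\Lambda\theta(s)$ on $[-1,1]^V$, and $J(s)=\theta(s)=0$ at some point of $[-1,1]^V$;*

*(ii) if $\mathcal F$ is satisfiable, this point can be chosen nonnegative on the bottom row;*

*(iii) if $\mathcal F$ is unsatisfiable, then $J(s)\ge\frac12-\Lambda\big(\theta(s)+(s_{w_0})_-\big)$ on $[-1,1]^V$.*

*Proof.* Make the graph of Proposition 3.2 simple by splitting parallel constraints into $s-z\le0$ and $z-s'\le\eta$, with new variables $z$.

We use the visibility representation theorem [19, 22]. A simple planar graph on $n$ vertices can be drawn in polynomial time on an $O(n)\times O(n)$ integer grid as follows. The vertices are disjoint horizontal bars. The edges are nonoverlapping vertical segments which join the bars of their ends and meet no other bar. A prescribed vertex can be made strictly lowest, by making the graph 2-connected and choosing this vertex as the source of the $st$-numbering.

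Put $a$ lowest, at height zero, and multiply all coordinates by four. Extend every bar one unit to the right, and extend the bar of $a$ to the whole bottom row. The bars are now paths in a wall. Replace a vertical segment starting at $(i,j)$ by the wall path

$$
(i,j),\ (i,j+1),\ (i+1,j+1),\ (i+1,j+2),\ (i,j+2),\ \dots
$$

until it reaches the upper bar. These paths are internally disjoint from each other and from the bars.

The path of a constraint $s-s'\le\eta$ has at least two edges. Traversed from the bar of $s$ to that of $s'$, it therefore has a step from an even to an odd vertex. Give this edge the offset $\eta$. Call all other edges of the paths and bars *tied*, and give them offset $0$. Give all unused edges offset $2$. Attach each term of $J_0$ to one vertex of the corresponding bar.

Let $\mathcal S$ be the system of all constraints $s_v-s_w\le\eta_{vw}$, together with $s_w\le s_v$ on tied edges. Statements (i)–(iii) of Proposition 3.2 hold for $\mathcal S$, with $a$ equal to the common value on the bottom row. Choose an integer $\Lambda_0\le4^{k+o(k)}$ which bounds the nonconstant coefficients of $J_0$ and its Lipschitz constant on $[-4,4]^V$ in the maximum norm. Define

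$$
J(s)=J_0(s)+\Lambda_0\sum_{\text{tied}}(s_w-s_v),\qquad \Lambda=4\Lambda_0 .
$$

The points required in (i) and (ii) are those already found.

For the inequalities, let $s\in[-1,1]^V$. Its total violation of $\mathcal S$ is $\omega=\theta(s)+\sum_{\text{tied}}(s_w-s_v)_+$, and

$$
J(s)\ge J_0(s)+\Lambda_0\big(\omega-2\theta(s)\big). \tag{3.3}
$$

View each constraint of $\mathcal S$ as an arc from its first variable to its second, with the offset as length. Since $\mathcal S$ has a solution in $[-1,1]^V$, there is no negative cycle and all distances are at least $-2$. The point

$$
\hat s_v=\min_{v'\in V}\big(\operatorname{dist}(v,v')+s_{v'}\big),\qquad v\in V,
$$

satisfies $\mathcal S$ and lies in $[-3,1]^V$. Summing violations along a simple shortest path gives $0\le s_v-\hat s_v\le\omega$. Hence $J_0(s)\ge-\Lambda_0\omega$, and (3.3) gives (i).

For (iii), add $(\hat s_{w_0})_-$ to all coordinates of $\hat s$. The new point satisfies $\mathcal S$, lies in $[-4,4]^V$ and has $a\ge0$. Its distance from $s$ is at most $\omega+(s_{w_0})_-$. Thus $J_0(s)\ge\frac12-\Lambda_0(\omega+(s_{w_0})_-)$, and (3.3) gives (iii). ∎

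## 4. Sliding Regions from Pixel Data

Each wall variable will be the height of a region which we call a *piston*. Its upper boundary has three flat contact pieces, one for each neighbor.

**4.1. The Shape.** Fix rational numbers $\eta_1,\eta_2,\eta_3\in[-1,2]$. We describe the upper boundary $\gamma:[-54,54]\to\mathbb R$ by

$$
\gamma'=\frac{\psi}{\sqrt{1-\psi^2}},
$$

where $\psi$ is continuous and affine between consecutive integers. The graph of $\gamma$ then consists of segments and circular arcs.

A *ramp* of length $2n$ and rise $\Delta$, with $|\Delta|\le n$, is obtained by letting $\psi$ go linearly from $0$ to $\sigma$ over $n$ columns and back over $n$ columns, where

$$
\sigma=\frac{2\mu}{1+\mu^2},\qquad \mu=\frac{\Delta}{2n}.
$$

For $\Delta\ne0$ the rise is indeed $2n(1-\sqrt{1-\sigma^2})/\sigma=\Delta$. Moreover $|\sigma|\le4/5$, and $\sigma$ is rational when $\Delta$ is. Define $\gamma$ by the following table.

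| interval | piece | $\gamma$ at the right end |
|---|---|---|
| $[-54,-53]$ | $\psi$ falls from $1$ to $0$ | $-\eta_1$ |
| $[-53,-50]$ | $\psi=0$, left contact | $-\eta_1$ |
| $[-50,-46]$ | ramp | $0$ |
| $[-46,-45]$ | $\psi=0$ | $0$ |
| $[-45,-42]$ | $\psi$ rises linearly to $3/5$ | $1$ |
| $[-42,-38]$ | $\psi=3/5$, slope $3/4$ | $4$ |
| $[-38,-35]$ | $\psi$ falls linearly to $0$ | $5$ |
| $[-35,-1]$ | ramp | $20-\eta_2$ |
| $[-1,1]$ | $\psi=0$, middle contact | $20-\eta_2$ |
| $[1,49]$ | ramp | $-\eta_3$ |
| $[49,53]$ | $\psi=0$, right contact | $-\eta_3$ |
| $[53,54]$ | $\psi$ falls from $0$ to $-1$ | $-\eta_3-1$ |

We have $-3\le\gamma\le21$ and $|\psi'|\le1$. On each unit column, $\gamma$ varies by at most $4/3$.

Let $\psi_0$ equal $\psi$ on the two end columns and vanish elsewhere. Define the lower boundary by $\beta(0)=-10$ and $\beta'=-\psi_0/\sqrt{1-\psi_0^2}$. It is flat, with a quarter circle at each end. The piston in position $s\in[-1,1]$ is

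$$
D_s=\{(x,y):|x|<54,\ \beta(x)<y<\gamma(x)+s\}.
$$

It lies in the box $Q=(-55,55)\times(-12,26)$.

**4.2. The Flow and the Data Term.** For $|x|\le54$ put

$$
q^+(x)=\big(-\psi,\sqrt{1-\psi^2}\,\big),\qquad q^-(x)=\big(-\psi_0,-\sqrt{1-\psi_0^2}\,\big).
$$

For $54\le|x|\le55$, let both fields equal $(55-|x|)(\operatorname{sign}x,0)$. Let $\chi^+$ equal one on $[-7,25]$ and $\chi^-$ equal one on $[-11,-8]$, each decreasing linearly to zero over one unit on either side. The flow

$$
q(x,y)=\chi^+(y)\,q^+(x)+\chi^-(y)\,q^-(x)
$$

is continuous and vanishes on $\partial Q$. It satisfies $|q|\le1$ and $|\operatorname{div}q|\le3$. For every $s\in[-1,1]$ it equals the outer normal on all of $\partial D_s$, including the vertical sides.

Up to null sets, call a pixel of $Q$ *inner* if it lies in $D_{-1}$, *outer* if it is disjoint from $D_1$, and *free* otherwise. A free pixel is either one of the two lower corner pixels, which lie in the strip $|y-\beta(x)|<1$, or it lies in the strip $|y-\gamma(x)|<4$. Both strips are taken over $|x|<54$. In the first, $q=q^-$, and in the second, $q=q^+$. Hence $\operatorname{div}q$ is a rational constant on each free pixel. Define the pixel data

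$$
f=\begin{cases}-4&\text{on inner pixels},\\ -\operatorname{div}q&\text{on free pixels},\\ 4&\text{on outer pixels}.\end{cases}
$$

For $X\subseteq Q$ of finite perimeter, put $G(X)=\operatorname{Per}(X;Q)+\int_Xf$ and $e(X)=G(X)-G(D_0)$.

The function $r=f+\operatorname{div}q$ is at most $-1$ on inner pixels, zero on free pixels and at least $1$ on outer pixels. The Gauss–Green formula gives $G(X)=\int_{\partial^*X\cap Q}(1-q\cdot\nu)+\int_Xr$. Consequently

$$
e(X)=\int_{\partial^*X\cap Q}(1-q\cdot\nu)+\int_{W(X)}|r| , \tag{4.1}
$$

where $W(X)$ consists of the points of inner pixels outside $X$ and the points of outer pixels inside $X$. In particular $e(X)\ge0$, and $e(D_s)=0$ for every $s\in[-1,1]$.

**4.3. Stability.** The flow also controls near-minimizers. Using a calibration in this quantitative way is a known technique; see for instance [7].

**PROPOSITION 4.1.** *For every $X\subseteq Q$ of finite perimeter there is an $s\in[-1,1]$ with*

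$$
|X\triangle D_s|\le C\sqrt{e(X)},
$$

*where $C$ does not depend on $\eta_1,\eta_2,\eta_3$.*

*Proof.* Write $e=e(X)$. Since $Q$ has fixed area, we may assume $e<1$, and then $\operatorname{Per}(X;Q)\le C$. On inner and outer pixels, the symmetric difference with any $D_s$ is $W(X)$, which has area at most $e$. It remains to treat the two strips.

On the strips $|q|=1$, so $1-q\cdot\nu=\frac12|\nu-q|^2$. By (4.1) and the Cauchy–Schwarz inequality,

$$
\int_{\partial^*X\cap\,\text{strips}}|\nu-q|\le C\sqrt e. \tag{4.2}
$$

We first choose a good vertical line. For $x\in(-46,-45)$ and $|y|<4$ we have $q=(0,1)$. Let $n(x)$ count the jumps from $0$ to $1$ of $y\mapsto 1_X(x,y)$ in $(-4,4)$, and let $l(x)$ be the length of the vertical slice of $W(X)$. By slicing, the integral of $n$ is the integral of $(\nu_2)_-$ over the corresponding part of $\partial^*X$. Since $(\nu_2)_-\le1-\nu_2$, (4.1) gives

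$$
\int_{-46}^{-45}\big(n(x)+l(x)\big)\,dx\le e<1 .
$$

Hence $n(x_0)=0$ and $l(x_0)\le e$ for all $x_0$ in a set of positive measure.

For such an $x_0$, the slice of $X$ in $(-4,4)$ has the form $\{y<s'\}$ with $|s'|\le4$. In this column only the pixels with $|y|<1$ are free, so $|s'|\le1+e$. Let $s$ be the point of $[-1,1]$ nearest to $s'$. The entire slices of $X$ and $D_s$ at $x_0$ then differ in length at most $e$.

We now propagate this along the upper strip. Put $v(x,t)=1_X(x,\gamma(x)+t)$ for $|x|<54$ and $|t|<4$. This change of variables is $C^1$ and preserves area. The measure $|\partial_xv|$ therefore corresponds to length on $\partial^*X$ with density

$$
|(1,\gamma')\cdot\nu|\le\sqrt{1+\gamma'^2}\;|\nu-q|,
$$

where we used $(1,\gamma')\cdot q=0$. For almost every choice of $x_0$, integration along horizontal lines gives

$$
\iint|v(x,t)-v(x_0,t)|\,dx\,dt\le\int\zeta(x)\,d|\partial_xv| , \tag{4.3}
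$$

with $\zeta(x)=54+x$ for $x\le x_0$ and $\zeta(x)=54-x$ for $x>x_0$.

The product $\zeta\sqrt{1+\gamma'^2}$ is bounded by an absolute constant. For $|x|\le53$ the square root is at most $5/3$. On the end columns it is at most $(54-|x|)^{-1/2}$, while $\zeta=54-|x|$. By (4.2), the right side of (4.3) is at most $C\sqrt e$. Together with the estimate at $x_0$, this bounds $|X\triangle D_s|$ in the upper strip.

The same argument, with $\beta$ in place of $\gamma$ and $|t|<1$, treats the lower strip. ∎

A piston can be given any quadratic cost. For the rectangles $R_1=[-46,-45]\times[-1,1]$ and $R_2=[-42,-38]\times[2,5]$ we have

$$
|D_s\cap R_1|=1+s,\qquad |D_s\cap R_2|=\tfrac23(2+s)^2 .
$$

The second set is a right triangle of height $2+s$ under a line of slope $3/4$. Hence the pixel function $\varphi=\frac32c_21_{R_2}+(c_1-4c_2)1_{R_1}$ satisfies

$$
\int_{D_s}\varphi=c_2s^2+c_1s+c_1\qquad(|s|\le1). \tag{4.4}
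$$

**4.4. A Large Switch.** One further region displays the answer. For an integer $1<y_0<N$, let

$$
S=(0,N)\times(0,y_0),\qquad Q_0=(0,N)\times(0,y_0+1).
$$

Put $h(y)=(1-|y-y_0|)_+$ and $f_0=-h'(y)$, which is constant on pixels. For $X\subseteq Q_0$ of finite perimeter, put $G_0(X)=\operatorname{Per}(X;Q_0)+\int_Xf_0$.

**PROPOSITION 4.2.** *We have $G_0\ge0$ and $G_0(\emptyset)=G_0(S)=0$. For every such $X$ there is a $z\in\{0,1\}$ with*

$$
\int_S|1_X-z|\le CN^2\sqrt{G_0(X)} .
$$

*Proof.* Integration by parts on vertical lines gives

$$
e:=G_0(X)=\int_{\partial^*X\cap Q_0}(1-h\nu_2)\ \ge\int_{\partial^*X\cap S}\min(1,y_0-y).
$$

The first assertions follow. In $S'=(0,N)\times(0,y_0-\frac12)$, the perimeter of $X$ is at most $2e$. The Poincaré inequality therefore gives $z\in\{0,1\}$ with $\int_{S'}|1_X-z|\le CNe$. Moreover,

$$
\int_{S\setminus S'}\big|1_X(x,y)-1_X(x,y-\tfrac12)\big|\le\int_{\partial^*X\cap S}\min(\tfrac12,y_0-y)\le e .
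$$

Thus $\int_S|1_X-z|\le CNe$. This integral is also at most $N^2$, and the geometric mean of the two bounds proves the claim. ∎

## 5. Hardness of Exact and Global Optimums

**5.1. Assembling the Image.** Take the wall, $J$ and $\Lambda$ from Proposition 3.3, and set $N=10^4m$ and $y_0=N-50m$. Give the vertex $(i,j)$ the local origin

$$
(60+104i,\ y_0+20+40j).
$$

At an even vertex $v$, place the piston $D^v_s=D_s$. Its parameters $\eta_1,\eta_2,\eta_3$ are the offsets of the left, upper and right edges of $v$, with $0$ for a missing edge. At an odd vertex $w$, let $D^w_s$ be the reflection of $D_{-s}$ in the local horizontal axis, with all parameters zero. In both cases, increasing $s$ moves the contact pieces upward.

Write $Q_v$, $f_v$, $G_v$ for the corresponding translated or reflected objects. All boxes lie in $\Omega$. The even boxes and $Q_0$ are pairwise disjoint, and so are the odd boxes.

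In local coordinates, an even piston lies in $[-54,54]\times[-10,22]$ and an odd one in $[-54,54]\times[-21,10]$. An even and an odd piston can therefore meet only if they are neighbors in the wall. Over the common horizontal range of two neighbors, the contact piece of the even piston is its highest part, and that of the odd piston is its lowest part. The two pieces face each other over an interval of length two. Consequently, for every edge $(v,w)$,

$$
\begin{aligned}
&D^v_{s_v}\cap D^w_{s_w}=\emptyset\quad\text{if } s_v-s_w\le\eta_{vw},\\
&|D^v_{s_v}\cap D^w_{s_w}|\ge(s_v-s_w-\eta_{vw})_+ .
\end{aligned} \tag{5.1}
$$

Only odd pistons of the bottom row can meet $S$. Their lowest part is at height $y_0+s_w$, so

$$
S\cap D^w_{s_w}=\emptyset\ \text{ if } s_w\ge0,\qquad |S\cap D^w_{s_w}|\ge(s_w)_- . \tag{5.2}
$$

By (4.4), there are pixel functions $\varphi_v$ on $Q_v$ with $|\varphi_v|\le5\Lambda$, and a computable rational $c_0$, such that

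$$
\sum_{v\in V}\int_{D^v_{s_v}}\varphi_v=J(s)+c_0\qquad\text{for all } s\in[-1,1]^V.
$$

For a small rational $\tau>0$, to be fixed below, define $\rho(2,\cdot)=0$ and

$$
\rho(3,\cdot)=\begin{cases}f_v+\tau\varphi_v&\text{in even boxes } Q_v,\\[2pt] f_0-\dfrac{\tau\,1_S}{4|S|}&\text{in }Q_0,\\[6pt] 4&\text{elsewhere},\end{cases}
\qquad
\rho(1,\cdot)=\begin{cases}f_w+\tau\varphi_w&\text{in odd boxes } Q_w,\\ 4&\text{elsewhere}.\end{cases}
$$

Put $E_0=\sum_{v\in V}G_v(D^v_0)+\tau c_0$.

**5.2. Proof of Theorem 1.1.** Define

$$
\kappa_0=0,\qquad \kappa_1=\begin{cases}-1/4&\text{if $\mathcal F$ is satisfiable},\\ \phantom{-}1/4&\text{otherwise}.\end{cases}
$$

*Upper bound.* Take the point $s$ of Proposition 3.3(i). Let $A$ be the union of the even pistons and $B$ the union of the odd pistons in these positions. They are disjoint by (5.1), and (2.2) gives the energy $E_0$. If $\mathcal F$ is satisfiable, use the point of Proposition 3.3(ii) and add $S$ to $A$. This is allowed by (5.2) and lowers the energy by $\tau/4$. Therefore

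$$
\min E\le E_0+\tau\min(\kappa_0,\kappa_1). \tag{5.3}
$$

*Lower bound.* Let $u$ be any labeling, with sets $A,B$. Apply Proposition 4.1 to $A$ in every even box and to $B$ in every odd box. This gives positions $s_v\in[-1,1]$, excesses $e_v$, and symmetric differences of area $\delta_v\le C\sqrt{e_v}$. Apply Proposition 4.2 to $A\cap Q_0$. This gives $z\in\{0,1\}$, the excess $e_0=G_0(A\cap Q_0)$ and the error $\delta_0=\int_S|1_A-z|$. Put

$$
e=e_0+\sum_{v\in V}e_v+4\Big|B\setminus\bigcup_{w\text{ odd}}Q_w\Big|,\qquad \delta=\delta_0+\sum_{v\in V}\delta_v .
$$

Since $|V|\le N^2$, the Cauchy–Schwarz inequality gives $\delta\le CN^2\sqrt e$.

In (2.2), discard the perimeter outside the boxes and the data cost of $A$ outside its boxes. Both are nonnegative. In the terms carrying $\tau$, replace the actual sets by the pistons and the switch state. We obtain

$$
E(u)\ge E_0+e+\tau\big(J(s)-z/4-5\Lambda\delta\big).
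$$

Because $A\cap B=\emptyset$, two neighboring pistons overlap in area at most $\delta_v+\delta_w$. If $z=1$, the piston at $w_0$ overlaps $S$ in area at most $\delta_0+\delta_{w_0}$. Each vertex has at most three neighbors, so (5.1) and (5.2) give

$$
\theta(s)+z\,(s_{w_0})_-\le4\delta .
$$

Proposition 3.3 now yields $J(s)-z/4\ge \kappa_z-4\Lambda\delta$. Here we use part (iii) if $z=1$ and $\mathcal F$ is unsatisfiable, and part (i) otherwise. Hence, for a sufficiently large absolute integer $C_1$,

$$
E(u)\ge E_0+\tau \kappa_z+e-C_1\tau\Lambda N^2\sqrt e .
$$

Choose

$$
\tau=\frac1{8C_1^2\Lambda^2N^4}.
$$

Then $|\rho|\le5$, and the instance is constructed in polynomial time. Moreover $C_1\tau\Lambda N^2\sqrt e\le e/2+\tau/16$, so

$$
E(u)\ge E_0+\tau\Big(\kappa_z-\frac1{16}\Big)+\frac e2 . \tag{5.4}
$$

*Part (a).* Let $u$ be a minimizer. Since $|\kappa_1-\kappa_0|=1/4$, comparison of (5.3) and (5.4) shows that $z=1$ if $\mathcal F$ is satisfiable and $z=0$ otherwise. It also gives $e\le\tau/8$, and hence $\delta\le1$ for $C_1$ large.

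We have $|S|=0.995N^2$. If $z=1$, then $u=3$ on all of $S$ except for area at most one. If $z=0$, then $|A\cap S|\le1$. The odd boxes reach only six units into $S$, so $|B\cap S|\le6N+1$. Since $N\ge10^4$, it follows that $u=2$ on at least 99% of $\Omega$. Taking $K=3$ proves (a).

*Parts (b) and (c).* By (5.3) and (5.4),

$$
\begin{aligned}
\min E&\le E_0-\tau/4 &&\text{if $\mathcal F$ is satisfiable},\\
\min E&\ge E_0-\tau/16 &&\text{otherwise}.
\end{aligned} \tag{5.5}
$$

By Section 4.2, $G(D_0)$ is the integral of $f+\operatorname{div}q$ over the inner pixels. Thus $E_0$ is a rational number plus a signed sum of polynomially many integrals of $\sqrt{1-\psi^2}$ over unit intervals, with $\psi$ affine and rational. These have closed forms in square roots and arcsines, so $E_0$ can be computed within $\tau/32$ in polynomial time.

An approximation of $\min E$ with error $\varepsilon=\tau/32$ therefore decides satisfiability. Taking $K=3$ proves (b).

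For every fixed $K$ we have $L=k^{O(1)}$ and $1/\varepsilon\le2^{4k+o(k)}$. An algorithm with running time $L^{O(1)}\varepsilon^{-c}$ would decide satisfiability in time $2^{4ck+o(k)}$ for every $K$. For $0\le c<1/4$ this contradicts SETH, which proves (c). ∎

**5.3. Consequences for Flows and for More Labels.** In a graph, a maximal flow is a short certificate that a cut is minimal. The continuous model is unlikely to have such certificates, however the flows are represented.

**COROLLARY 5.1.** *Consider any way of describing flows of Section 2.1 by finite strings such that, given an instance, a description and a rational $t$, one can decide in polynomial time whether the flow is feasible and has value at least $t$. Unless NP = coNP, there is no polynomial in $L$ and $\log(1/\varepsilon)$ which bounds, for all instances and all $\varepsilon$, the length of the shortest description of a flow within $\varepsilon$ of the optimal value.*

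*Proof.* Compute a rational $t$ with $E_0-\tau/4<t\le E_0-\tau/8$. If $\mathcal F$ is unsatisfiable, every flow within $\tau/16$ of the optimum has value at least $t$, by (5.5). If $\mathcal F$ is satisfiable, no feasible flow does. Short descriptions would thus place unsatisfiability in NP. ∎

Theorem 1.1 extends to the labels $1,\dots,n$ for every $n\ge3$. Give all labels above 3 the cost 5, which exceeds $\rho(3,\cdot)$ in our instances. Truncation at 3 then shows that minimizers never use them.

Parts (b) and (c) also hold for the continuous label interval $[1,3]$, as in [2, Section 4], with $\rho$ interpolated linearly between the three labels. By the coarea formula, the energy of $u$ is then the average over $t\in(0,1)$ of the energies of $\lceil u-t\rceil$, so the minimal value is unchanged.

## 6. Conclusions and Future Topics

With pixel data and ordered labels, one graph cut solves the anisotropic model exactly. Replacing the anisotropic length by the Euclidean length preserves submodularity, exact relaxation and max-flow duality, but makes exact solution NP-hard with only three labels. Unless P = NP, no improvement of the algorithms or discretizations can reach a worst-case cost polynomial in the input length and the number of correct digits. The result does not conflict with fast convergence at moderate precision or on typical images.

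Three questions remain open here. Our construction needs contact between two different layers, so it says nothing about two labels. It uses data with polynomially many digits, and we do not know whether data from a fixed finite set already give hardness. Finally, we do not claim that the exponent $1/4$ is sharp.

## References

[1] L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.

[2] E. Bae, J. Yuan, X.-C. Tai, and Y. Boykov. A fast continuous max-flow approach to non-convex multilabeling problems. In *Efficient Algorithms for Global Optimization Methods in Computer Vision*, LNCS 8293. Springer, 2014.

[3] Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE Trans. Pattern Anal. Mach. Intell.*, 23, 2001.

[4] S. Burer, K. Natarajan, and R. Willemsen. On the semidefinite representability of continuous quadratic submodular minimization with applications to pricing and moment problems. arXiv:2504.03996.

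[5] J. Canny and J. Reif. New lower bound techniques for robot motion planning problems. In *FOCS*, 1987.

[6] T. F. Chan, S. Esedoḡlu, and M. Nikolova. Algorithms for finding global minimizers of image segmentation and denoising models. *SIAM J. Appl. Math.*, 66, 2006.

[7] G. De Philippis and F. Maggi. Sharp stability inequalities for the Plateau problem. *J. Differential Geom.*, 96, 2014.

[8] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. In *SODA*, 2015.

[9] R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *J. Comput. System Sci.*, 62, 2001.

[10] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Trans. Pattern Anal. Mach. Intell.*, 25, 2003.

[11] C. Kirisits, O. Scherzer, and E. Setterqvist. Preservation of piecewise constancy under TV regularization with rectilinear anisotropy. In *SSVM*, 2019.

[12] J. C. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. *SIAM J. Comput.*, 14, 1985.

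[13] M. Łasica, S. Moll, and P. B. Mucha. Total variation denoising in $\ell^1$ anisotropy. *SIAM J. Imaging Sci.*, 10, 2017.

[14] M. Li, A. Shekhovtsov, and D. Huber. Complexity of discrete energy minimization problems. arXiv:1607.08905, 2016.

[15] J. S. B. Mitchell. On maximum flows in polyhedral domains. *J. Comput. System Sci.*, 40, 1990.

[16] J. S. B. Mitchell and C. H. Papadimitriou. The weighted region problem: finding shortest paths through a weighted planar subdivision. *J. ACM*, 38, 1991.

[17] P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.*, 1, 1991.

[18] T. Pock, T. Schoenemann, G. Graber, H. Bischof, and D. Cremers. A convex formulation of continuous multi-label problems. In *ECCV*, 2008.

[19] P. Rosenstiehl and R. E. Tarjan. Rectilinear planar layouts and bipolar orientations of planar graphs. *Discrete Comput. Geom.*, 1, 1986.

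[20] L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *STOC*, 1973.

[21] G. Strang. Maximal flow through a domain. *Math. Programming*, 26, 1983.

[22] R. Tamassia and I. G. Tollis. A unified approach to visibility representations of planar graphs. *Discrete Comput. Geom.*, 1, 1986.

[23] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

[24] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Math. Programming*, 5, 1973.
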